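# Extreme Subsets with Subcubically Many Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Nagamochi used minimum degree orderings to find all extreme subsets of a set function $f$ on $n$ elements with $O(n^3)$ evaluations, provided that $f$ is symmetric and crossing submodular, or intersecting submodular and posi-modular. We lower the exponent for both classes. Deterministically, $O(n^{5/2}\log^3 n)$ evaluations suffice if an exponential amount of other computation is allowed. If $f$ is integer-valued with $|f|\le M$ for a given $M$, then $O(n^{5/2}\log^2 n\,\log(nM))$ evaluations and polynomially many arithmetic operations suffice. For real-valued $f$, a randomized algorithm needs $O(n^2\log^6 n)$ expected evaluations. A variant succeeds with high probability in $\tilde O(n^2T_f+n^3)$ time, where $T_f$ is the time of one evaluation.

## 1 Introduction

Throughout, $V$ is a set of $n$ elements and $f$ is a real-valued function on its subsets, given by an oracle that takes time $T_f$ per evaluation. Real arithmetic has unit cost. We write $\log x$ for $\max\{1,\log_2x\}$, and $\tilde O$ hides factors polylogarithmic in the size of the ground set. A nonempty proper subset $X$ of $V$ is *extreme* if

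$$f(Z)>f(X)\quad\text{for every nonempty }Z\subsetneq X. \tag{1}$$

The family of extreme subsets is denoted by $\mathcal X(f)$.

For cut functions of graphs, this family goes back to work of Watanabe and Nakamura [17] on edge-connectivity augmentation. Nagamochi [12] computed it in $O(n^3T_f)$ time for symmetric crossing submodular functions and for intersecting submodular and posi-modular functions. His algorithm contracts $n-2$ flat pairs, each found by a minimum degree ordering. It matches the bound of Queyranne [14] for finding a single nontrivial minimizer. We know of no published improvement for either class.

Later progress has concerned either minimization alone or graphs. Chekuri and Quanrud [2] and Mukhopadhyay and Nanongkai [11] extended the isolating cuts of Li and Panigrahi [10] to symmetric submodular functions. They obtained randomized reductions of nontrivial minimization to polylogarithmically many ordinary submodular minimizations. By Ene and Nguyen [4], each of these takes $O(n^2\log n)$ evaluations. The recent orderings of Iwata and Konno [8] and the comparison algorithm of Fox and Woodruff [5] remain cubic, and [5] records that no deterministic $o(n^3)$ bound was known even for minimization.

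For graphs, Cen, Li and Panigrahi [1] find all extreme subsets with polylogarithmically many maximum flows, using random sampling. A deterministic reduction of Gomory–Hu trees of graphs to polylogarithmically many maximum flows has also appeared [3]. From [1] and [2] one would expect a randomized near-quadratic bound for set functions, although we have not seen one written down. Those sampling arguments give no deterministic bound.

In this paper, we find $\mathcal X(f)$ for both of Nagamochi's classes with $\tilde O(n^{5/2})$ evaluations deterministically, and with $\tilde O(n^2)$ evaluations using randomization. The deterministic bound uses exponential computation in general. For integer values bounded by $M$, it uses polynomial computation and costs an extra factor of at most $\log M$.

The main obstacle is a long chain of extreme subsets. Consider a path $v_1,\dots,v_n$ with edge weights $w_1>\dots>w_{n-1}>w_1/2$. All its proper prefixes are extreme, while a minimum cut reveals only the last of them. Divide and conquer needs an element near the middle of the chain, and an element chosen deterministically may always lie near an end.

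Our algorithm has two parts. The first colors a set of terminals by comparing the values of nested minimizers, so that every extreme subset with at least two terminals sees both colors. This reduces the problem to chains. Isolating terminals and repeatedly thinning them out are ideas of [10], where expander decompositions do the thinning. The second part searches a chain by running copies of one cutting plane method side by side. The work of a successful copy is retained for the rest of the search. Jiang [9] and Ene and Nguyen [4] retain progress in a related way across dimension reductions within one minimization.

Section 2 fixes the terminology and states the theorems. Section 3 gives the coloring, Section 4 treats chains, and Section 5 assembles the algorithm. Section 6 concludes, and two technical lemmas are proved in the Appendix.

## 2 Preliminaries

We abbreviate $X\cup\{v\}$ and $X\setminus\{v\}$ to $X+v$ and $X-v$. Two sets $X,Y$ *intersect* if $X\cap Y$, $X-Y$ and $Y-X$ are nonempty. They *cross* if, moreover, $X\cup Y$ is not the ground set. A function is *intersecting* (*crossing*) *submodular* if

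$$f(X)+f(Y)\ge f(X\cap Y)+f(X\cup Y) \tag{2}$$

for all intersecting (crossing) pairs. It is *intersecting posi-modular* if

$$f(X)+f(Y)\ge f(X-Y)+f(Y-X) \tag{3}$$

for all intersecting pairs, and *symmetric* if complementary sets have equal values. We call $f$ *admissible* if it is symmetric and crossing submodular, or if it is both intersecting submodular and intersecting posi-modular.

**Theorem 1** *Let $f$ be admissible.*

(i) *A deterministic algorithm finds $\mathcal X(f)$ with $O(n^{5/2}\log^3n)$ evaluations. Its other computation may take exponential time.*

(ii) *If $f$ is integer-valued and a bound $M\ge\max(1,\max|f|)$ is given, a deterministic algorithm finds $\mathcal X(f)$ with $O(n^{5/2}\log^2n\,\log(nM))$ evaluations and a number of arithmetic operations polynomial in $n$ and $\log M$.*

**Theorem 2** *Let $f$ be admissible.*

(i) *A randomized algorithm that never errs finds $\mathcal X(f)$ with $O(n^2\log^6n)$ evaluations and $n^{O(1)}$ arithmetic operations, both in expectation.*

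(ii) *A randomized algorithm finds $\mathcal X(f)$ in $\tilde O(n^2T_f+n^3)$ time with probability at least $1-1/n$.*

We use the following result.

**Theorem 3** [4] *A minimizer of a submodular function on all subsets of an $m$-element set can be found deterministically with $O(m^2\log m)$ evaluations and polynomially many arithmetic operations. A randomized version succeeds with high probability, using $O(m^2\log m)$ evaluations and $\tilde O(m^3)$ operations.* ∎

Unless stated otherwise, we use the deterministic version. We assume $n\ge3$, since otherwise only singletons can be extreme. The next lemma adds a new element $r$, following Nagamochi and Ibaraki [13].

**Lemma 4** *Let $f$ be admissible and $U=V+r$. After $O(n^2)$ evaluations, we have an oracle for a symmetric crossing submodular function $g$ on $U$ that agrees with $f$ on the nonempty proper subsets of $V$. Each value of $g$ costs at most one evaluation of $f$. If $f$ is integer-valued with $|f|\le M$, then $g$ is integer-valued with $|g|\le3M$.*

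Proof: See Appendix. ∎

The values $g(\emptyset)$ and $g(U)$ are never used. From now on, an *extreme subset* is a nonempty $X\subseteq V$ that satisfies (1) for $g$. These are the members of $\mathcal X(f)$, possibly together with $V$.

Applying (2) to $X$ and $U-Y$ shows that $g$ satisfies (3) on crossing pairs. Intersecting subsets of $V$ cross in $U$, so (1) and (3) imply that no two extreme subsets intersect. Also, every nonempty $Z\subseteq V$ contains an extreme subset of value at most $g(Z)$: take a minimal nonempty subset with such a value.

For $\emptyset\ne P\subseteq Q\subsetneq U$, let $[P,Q]=\{X\mid P\subseteq X\subseteq Q\}$. Any two members of this interval are nested or cross, so Theorem 3 minimizes $g$ on it. We need a standard consequence of the monotonicity of minimizers (cf. Topkis [15]).

**Lemma 5** *Let $\emptyset\ne P_1\subseteq\dots\subseteq P_k$ and $Q_1\subseteq\dots\subseteq Q_k\subsetneq U$, with $P_i\subseteq Q_i$ and $k\le s=|Q_k|$. With $O(s^2\log^2s)$ evaluations, we can find $W_1\subseteq\dots\subseteq W_k$ such that $W_i$ minimizes $g$ on $[P_i,Q_i]$.*

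Proof: Compute $W_h$ for the middle index $h$. Let $Z$ be a minimizer for an index $i<h$. Since $Z\cup W_h\in[P_h,Q_h]$, submodularity gives $g(Z\cap W_h)\le g(Z)$. So we may replace $Q_i$ by $Q_i\cap W_h$. In the same way, for $i>h$ we may replace $P_i$ by $P_i\cup W_h$.

Recurse on the two sides. The recursion has depth $O(\log s)$, and the minimizations at one depth have disjoint sets of free elements. ∎

## 3 Coloring Terminals

This section applies to any symmetric crossing submodular function $g$ on a set $U$ of size $s$, with any chosen element $\rho\in U$. Let $R\subseteq U-\rho$ be a nonempty set of *terminals*.

A set $X\subseteq U-\rho$ is *$R$-extreme* if it meets $R$ and $g(Z)>g(X)$ for every $Z\subsetneq X$ that meets $R$. Such a set is also $R'$-extreme for every $R'\subseteq R$ that it meets. For $\rho=r$, the extreme subsets are exactly the $V$-extreme sets.

**Lemma 6** *Let $X$ be $R$-extreme. If $W$ meets $X\cap R$, $X\not\subseteq W$ and $W\cup X\ne U$, then $g(W\cup X)<g(W)$.*

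Proof: We have $g(W\cap X)>g(X)$. For $W\subseteq X$ this is the claim. Otherwise $W$ and $X$ cross, and the claim follows from (2). ∎

Order $R$ arbitrarily as $t_1,\dots,t_k$, and put $T_i=\{t_1,\dots,t_i\}$. By Lemma 5, find $W_1\subseteq\dots\subseteq W_k$ such that $W_i$ minimizes $g$ among the sets $W\subseteq U-\rho$ with $W\cap R=T_i$. Let $W_0=\emptyset$.

The *cell* of $t_i$ is $D(t_i)=W_i-W_{i-1}$. The cells are disjoint, and each contains exactly one terminal. Call $t_i$ *rising* if $i=1$ or $g(W_i)>g(W_{i-1})$, and *falling* otherwise.

**Lemma 7** *Let $X$ be $R$-extreme.*

(i) *If $X\cap R=\{t\}$, then $X\subseteq D(t)$.*

(ii) *If $|X\cap R|\ge2$, then $X$ contains a rising terminal and a falling terminal.*

Proof: (i) Let $t=t_i$. If $X\not\subseteq W_i$, Lemma 6 gives $g(W_i\cup X)<g(W_i)$. This is impossible, since both sets have the same terminals.

Suppose that $X$ meets $W_{i-1}$, so that $i>1$. Lemma 6 applies to $U-W_{i-1}$, whose union with $X$ misses $t_1$. By symmetry it gives $g(W_{i-1}-X)<g(W_{i-1})$, which is impossible for the same reason.

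(ii) Let $t_a$ and $t_b$ be the first and last terminals of $X$. The set $W_{b-1}$ contains $t_a$ but not $t_b$, and $W_{b-1}\cup X$ has terminal set $T_b$. Hence

$$g(W_b)\le g(W_{b-1}\cup X)<g(W_{b-1}),$$

and $t_b$ is falling.

If $a=1$, then $t_a$ is rising. Otherwise apply Lemma 6 to $U-W_a$, which contains $t_b$ but not $t_a$. Since $W_a-X$ has terminal set $T_{a-1}$, we obtain

$$g(W_{a-1})\le g(W_a-X)<g(W_a).$$

So $t_a$ is rising in this case too. ∎

**Theorem 8** *With $O(s^2\log^3s)$ evaluations, we can compute sets $R=R^0\supseteq R^1\supseteq\dots\supseteq R^q$ with $q\le\log s$, and for each $j$ disjoint cells $D^j(t)\subseteq U-\rho$, $t\in R^j$, with $D^j(t)\cap R^j=\{t\}$. They have the following property. Every $R$-extreme set $X$ satisfies $|X\cap R^j|=1$ for some $j$, and $X\subseteq D^j(t)$ whenever $X\cap R^j=\{t\}$.*

Proof: Color $R^j$ as above, and let $R^{j+1}$ be the smaller color class. Stop when that class is empty. The number of terminals at least halves each time, so Lemma 5 gives the cost.

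By Lemma 7(ii), an $R$-extreme set with at least two terminals in $R^j$ meets $R^{j+1}$. It therefore has exactly one terminal at some level. Lemma 7(i) gives the containment. ∎

**Corollary 9** *With $O(s^2\log^3s)$ evaluations, we can minimize $g$ over the sets that meet $R$ and avoid $\rho$.*

Proof: Minimize $g$ on every interval $[\{t\},D^j(t)]$ and take the best result. An inclusionwise minimal optimal set is $R$-extreme, so it lies in one of these intervals. ∎

## 4 Searching a Chain

We return to the function $g$ of Lemma 4. A *bracket* is a triple $(A,B,\theta)$ such that $\emptyset\ne A\subseteq B\subseteq V$, the number $\theta$ is a value of $g$, and

$$\theta\le g(A),\qquad \theta\le g(Z)\ \text{ for every nonempty }Z\subseteq B-A. \tag{18}$$

Its *size* is $m=|B-A|$. A set $X\in[A,B]$ is *cheap* if $g(X)<\theta$. In particular, $A$ is not cheap. An element of $B-A$ is *live* if some cheap set avoids it, and *dead* otherwise.

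**Lemma 10** *The cheap sets of a bracket form a chain. For nonempty $G\subseteq B-A$, a procedure* Test$(G)$ *with $O(m^2\log^3m)$ evaluations either finds a set of minimum value among the cheap sets that do not contain $G$, or reports that all elements of $G$ are dead.*

Proof: Two incomparable cheap sets would cross. By (3) and (18), their values would then sum to at least $2\theta$, a contradiction.

For Test, contract $A$ to an element $\rho$ and $U-B$ to an element $r'$. Contraction preserves symmetry and crossing submodularity. By Corollary 9, find a set $Y$ of minimum value that meets $G$ and avoids $\rho$.

The complement of any cheap set not containing $G$ is feasible here. So if $g(Y)\ge\theta$, all of $G$ is dead. If $g(Y)<\theta$, then (18) forces $r'\in Y$, and the complement of $Y$ is the required set. ∎

To *narrow* a bracket $(A,B,\theta)$ of size $m$, we maintain a current bracket $(A',B',\theta')$, initially equal to it. Whenever we find a cheap set $W\ne B'$ of the current bracket, we make one of two updates.

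- If $|W-A|\le m/2$, the update is *small*: set $A':=W$ and $\theta':=g(W)$.
- Otherwise the update is *large*: set $B':=W$.

Both updates preserve (18). Both can only shrink the family of cheap sets, so dead elements never become live. Each update decreases $|B'-A'|$. Narrowing is complete when no element is live.

In Lemmas 11 and 13, the words cheap, live and dead, and the procedure Test, refer to the current bracket.

**Lemma 11** *A bracket of size $m$ can be narrowed in random rounds, each using $O(\log m)$ tests. After $i$ rounds, the expected number of live elements is at most $(3/4)^im$.*

Proof: Order $B'-A'$ uniformly at random. By binary search with Test, find the shortest prefix that contains a live element, and stop if there is none. The last element $v$ of this prefix is uniform among the live elements. All its other elements are dead, so testing the prefix returns a cheap set $W$ of minimum value among those avoiding $v$. Update with $W$.

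Let $\ell(u)$ be the number of cheap sets that avoid $u$ before the update. These sets form an initial segment of the chain. Let $u$ be live after the update.

If the update is large, then $u\in W$ and $v\notin W$, so $\ell(u)<\ell(v)$. If it is small, some cheap set $X$ with $g(X)<g(W)$ avoids $u$. By the choice of $W$, this set contains $v$, so $\ell(u)>\ell(v)$.

Sort the $z$ live elements by $\ell$, and let $p$ be the position of $v$. At most $\max\{p-1,z-p\}$ elements stay live. The mean of this quantity is at most $3z/4$. ∎

The deterministic method needs a cutting plane procedure in the following form. A *cutting rule* on an $m$-element set $N$ alternately proposes a point $x\in[0,1]^N$ and reads a vector $y\in\mathbb R^N$. It is deterministic, and it halts after reading at most $\Lambda$ vectors. We write $y(X)=\sum_{u\in X}y(u)$. The rule *keeps* $X\subseteq N$ if $y(X)<y\cdot x$ for every pair $(x,y)$ so far. We require that it does not halt while it keeps some set.

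**Lemma 12** (i) *There is a cutting rule with $\Lambda=O(m\log m)$, using exponential computation.*

(ii) *Suppose that all vectors read have entries of absolute value at most $K\ge1$, and strengthen the condition for keeping $X$ to $y(X)\le y\cdot x-1$. Then there is a cutting rule with $\Lambda=O(m\log(mK))$ that uses a number of operations polynomial in $m$ and $\log K$.*

Proof: See Appendix. ∎

We take $\Lambda\ge m$. Rule (i) is used for real-valued $g$. Rule (ii), with $K=6M$, is used for integer-valued $g$.

**Lemma 13** *A bracket of size $m$ can be narrowed deterministically with $O(m^{3/2}\Lambda\log m)$ evaluations.*

Proof: Run the cutting rule on $N=B-A$, identifying $X\in[A,B]$ with $X-A$.

*Probes.* Let $v\in B'-A'$, and let $x$ be the proposal of a copy of the rule. Order $(B'-A')-v$ as $u_1,\dots,u_d$ with $x(u_1)\ge\dots\ge x(u_d)$. Evaluate $g$ on the sets

$$S_i=A'\cup\{u_1,\dots,u_i\},\qquad 0\le i\le d.$$

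If some $S_i$ is cheap, the probe returns it and leaves the copy unchanged. This set avoids $v$. Otherwise the probe *advances* the copy by feeding it the vector $y$ with $y(u_i)=g(S_i)-g(S_{i-1})$ and all other entries zero.

Suppose that the copy advances, and put $x_0=1$, $x_i=x(u_i)$ and $x_{d+1}=0$. Submodularity on $[A',B'-v]$ gives, for every cheap $X$ that avoids $v$,

$$g(A')+y(X-A)\le g(X)<\theta'\le\sum_{i=0}^d(x_i-x_{i+1})\,g(S_i)=g(A')+y\cdot x. \tag{19}$$

For integer-valued $g$, the strict inequality has a gap of at least $1$. Thus a probe at $v$ preserves the property of keeping every cheap set that avoids $v$. It costs at most $m$ evaluations.

*The procedure.* Put

$$k=\min\{m,\lceil\sqrt m\log m\rceil\},\qquad L=\lceil k\Lambda/m\rceil.$$

Divide $N$ into $\lceil m/k\rceil$ groups of at most $k$ elements, and process the groups in turn. Elements outside $B'-A'$ are always deleted from the current group $G$, and an empty group is finished. We maintain a state $\sigma$ of the rule that keeps every cheap set. Initially $\sigma$ is the starting state.

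A group is processed in *epochs*. At the start of an epoch, each $v\in G$ receives its own copy $\sigma_v$ of $\sigma$. We then perform $L$ *sweeps*. In a sweep, each $v\in G$ is probed with $\sigma_v$ until this copy advances once. Every set returned by a probe is used at once for an update. By (19), $\sigma_v$ keeps every cheap set that avoids $v$. So if $\sigma_v$ halts, then $v$ is dead, and we delete it from $G$.

After the $L$ sweeps, we call Test$(G)$ and update with the returned set, if there is one.

Any large update, whether from a probe or from the test, ends the epoch immediately. Its set $W$ avoids some $v\in G$. We then *commit* by setting $\sigma:=\sigma_v$, and begin a new epoch. This preserves the invariant on $\sigma$, because all remaining cheap sets lie in $W$ and hence avoid $v$.

If the test returns no set, or leads to a small update, the group is finished. In the first case all of $G$ is dead. In the second case the threshold drops to the minimum value of a cheap set not containing $G$, so no element of $G$ is live afterwards. Hence narrowing is complete once every group is finished.

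*The cost.* At a commit, $W$ is still cheap. So the new state $\sigma$ keeps a set and has read at most $\Lambda$ vectors. If the epoch had $p$ complete sweeps, the commit increases the number of vectors read by $\sigma$ by at least $p$. Therefore all epochs that end in a commit contain at most $\Lambda$ complete sweeps in total.

There is at most one other epoch per group. These epochs contain at most $L\lceil m/k\rceil=O(\Lambda)$ sweeps in total. There are at most $m$ updates. Hence there are $O(m)$ incomplete sweeps, and at most $m$ probes return a set. Altogether we make $O(k\Lambda)$ probes.

Each test either finishes a group or causes a commit after $L$ complete sweeps. So there are at most $\lceil m/k\rceil+\Lambda/L=O(m/k)$ tests. The number of evaluations is

$$O\bigl(k\Lambda m+(m/k)\,m^2\log^3m\bigr)=O(m^{3/2}\Lambda\log m).\qquad∎$$

Define $c(m)$ according to the method of narrowing:

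| Method | $c(m)$ |
|---|---|
| Lemma 13 with rule (i) | $m^{5/2}\log^2m$ |
| Lemma 13 with rule (ii) | $m^{5/2}\log m\,\log(mM)$ |
| Lemma 11, in expectation | $m^2\log^5m$ |

In each case narrowing takes $O(c(m))$ evaluations, and $c(m)/m^2$ is nondecreasing.

**Theorem 14** *For a bracket $(A,B,\theta)$ of size $m$, we can find a chain in $[A,B]$ that includes every cheap extreme subset, using $O(c(m))$ evaluations (in expectation for the randomized method).*

Proof: If $m=0$, no set is cheap. Otherwise narrow the bracket to $(A',B',\theta')$.

Let $X$ be extreme and cheap for the original bracket. Each of $A'$ and $B'$ is either unchanged or cheap for that bracket. By Lemma 10, both are comparable with $X$.

Suppose that $A'\subsetneq X\subsetneq B'$. If $A'=A$, then $g(X)<\theta=\theta'$. Otherwise (1) gives $g(X)<g(A')=\theta'$. Either way, the elements of $B'-X$ would still be live. Hence $X\subseteq A'$ or $X\supseteq B'$.

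Output $A'$ and $B'$, and recurse on $(A,A',\theta)$. If $B'\ne B$, also recurse on $(B',B,g(B'))$. This triple is a bracket because $g(B')<\theta$, and every extreme subset in $[B',B]$ other than $B'$ is cheap for it.

The outputs form a chain. Both new brackets have size at most $m/2$, so the costs at successive depths decrease geometrically. ∎

## 5 Computing Extreme Subsets

Let $t\in D\subseteq V$, and suppose that all extreme subsets contained in $D-t$ are known. We show how to find those in $[\{t\},D]$. For $v\in D-t$, let

$$\mu(v)=\min\{g(Z)\mid Z\text{ is extreme},\ v\in Z\subseteq D-t\}.$$

Every nonempty set contains an extreme subset of no larger value. Therefore

$$g(Z)\ge\min_{v\in Z}\mu(v)\quad\text{for every nonempty }Z\subseteq D-t. \tag{20}$$

Call $W\in[\{t\},D]$ a *guard* if $g(W)<\mu(v)$ for all $v\in W-t$.

Order $D-t$ as $v_1,\dots,v_d$ with $\mu(v_1)\ge\dots\ge\mu(v_d)$, and let $C_i=\{t,v_1,\dots,v_i\}$. By Lemma 5, compute nested minimizers $W_0\subseteq\dots\subseteq W_d$ of $g$ on the intervals $[\{t\},C_i]$. Let

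$$\{t\}=E_0\subsetneq E_1\subsetneq\dots\subsetneq E_p$$

be the distinct guards among them. For $1\le h\le p$, put

$$\theta_h=\min\Bigl\{g(E_{h-1}),\ \min_{v\in E_h-t}\mu(v)\Bigr\}.$$

By (20), each $(E_{h-1},E_h,\theta_h)$ is a bracket. Their sizes sum to at most $d$.

**Lemma 15** *Every extreme subset $X\in[\{t\},D]$ is a guard. If $X\ne\{t\}$, then $X$ is cheap for one of these brackets.*

Proof: An extreme subset $Z\subseteq D-t$ that meets $X$ is a proper subset of $X$, since the two do not intersect and $t\notin Z$. So $g(Z)>g(X)$, and $X$ is a guard.

Any two guards $W,W'$ are comparable. Otherwise they cross, and (20) gives $g(W-W')>g(W)$ and $g(W'-W)>g(W')$, contrary to (3).

Let $X\ne\{t\}$, and let $i$ be the largest index with $v_i\in X$. Then $X\subseteq C_i$. If $X\not\subseteq W_i$, Lemma 6 would give $g(W_i\cup X)<g(W_i)$, contradicting the choice of $W_i$. Hence $X\subseteq W_i$. Moreover,

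$$g(W_i)\le g(X)<\mu(v_i)\le\mu(v)\quad\text{for all }v\in C_i-t. \tag{21}$$

So $W_i$ is one of $E_1,\dots,E_p$.

Choose the smallest $h$ with $X\subseteq E_h$. Since guards are comparable,

$$E_{h-1}\subsetneq X\subseteq E_h\subseteq W_i\subseteq C_i.$$

Now (1) gives $g(X)<g(E_{h-1})$, and (21) gives $g(X)<\mu(v)$ for all $v\in E_h-t$. Thus $g(X)<\theta_h$. ∎

Let $\mathcal C$ consist of $\{t\}$ and the chains that Theorem 14 returns for these brackets. Then $\mathcal C$ is a chain that includes every extreme subset in $[\{t\},D]$.

**Lemma 16** *A member $C$ of $\mathcal C$ is extreme if and only if it is a guard and $g(C)<g(C')$ for every $C'\in\mathcal C$ with $C'\subsetneq C$.*

Proof: Necessity follows from (1) and Lemma 15. Conversely, any nonempty $Z\subsetneq C$ contains an extreme subset $Z'$ with $g(Z')\le g(Z)$. If $t\in Z'$, then $Z'\in\mathcal C$, so $g(Z')>g(C)$. If $t\notin Z'$, the same inequality follows from (20), because $C$ is a guard. ∎

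The complete algorithm is as follows.

**Algorithm** ExtremeByCells

**Input:** An admissible function $f$ on $V$.

**Output:** The family $\mathcal X(f)$.

1. Construct $g$ by Lemma 4, and set $\mathcal X:=\emptyset$.
2. Apply Theorem 8 with $R=V$ and $\rho=r$.
3. **For** $j=0,\dots,q$ and each $t\in R^j$, with $D=D^j(t)$, **do**:
   - (a) Compute $\mu$ from the members of $\mathcal X$ contained in $D-t$.
   - (b) Compute the guards $E_0,\dots,E_p$ and their brackets.
   - (c) Compute $\mathcal C$ by Theorem 14.
   - (d) Add to $\mathcal X$ the members of $\mathcal C$ that pass the test of Lemma 16.
4. Return $\mathcal X-\{V\}$.

**Proof of Theorems 1 and 2** We show by induction on $j$ that, after level $j$, the family $\mathcal X$ contains only extreme subsets and includes every extreme $X$ with $|X\cap R^i|=1$ for some $i\le j$.

An extreme subset contained in $D^j(t)-t$ misses $R^j$. By Theorem 8, it had exactly one terminal at an earlier level, so it is already in $\mathcal X$. Hence step 3(a) computes the true function $\mu$. Theorem 14 and Lemmas 15 and 16 then find exactly the extreme subsets in $[\{t\},D^j(t)]$.

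By Theorem 8, these include all extreme $X$ with $X\cap R^j=\{t\}$, which completes the induction. The same theorem shows that every extreme subset is found at some level.

Steps 1 and 2 use $O(n^2\log^3n)$ evaluations. At any one level the cells are disjoint, and the bracket sizes sum to at most $n$. A level therefore costs $O(n^2\log^2n+c(n))$ evaluations. There are $O(\log n)$ levels, so the total is $O(c(n)\log n)$.

Apart from cutting rule (i), all computation is polynomial (in expectation for the randomized method). The three choices of $c$ give Theorem 1(i), Theorem 1(ii) and Theorem 2(i).

For Theorem 2(ii), narrow by Lemma 11 and use the randomized version of Theorem 3. Solve minimizations of bounded size by enumeration. Repeat each of the others $O(\log n)$ times and keep the best answer. There are polynomially many minimizations, so all answers are correct with probability at least $1-1/(2n)$.

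There are $O(n\log n)$ narrowings. By Lemma 11 and Markov's inequality, all of them finish within $O(\log n)$ rounds, except with probability $1/(2n)$.

The preceding count now gives $\tilde O(n^2)$ evaluations. The same count with cubes in place of squares gives $\tilde O(n^3)$ operations inside the minimizations. Forming a queried subset of $V$ takes $O(n)$ time, and the remaining bookkeeping also fits in $\tilde O(n^3)$ time. We stop the algorithm if it exceeds these bounds. ∎

## 6 Conclusion

Minimum degree orderings spend quadratically many evaluations on each of linearly many contractions. For the same two classes of functions, we have shown that the whole family of extreme subsets needs only $\tilde O(n^{5/2})$ evaluations deterministically and $\tilde O(n^2)$ with randomization. The randomized time bound improves on $O(n^3T_f)$ once $T_f$ exceeds a fixed power of $\log n$, and it is $\tilde O(n^2T_f)$ when $T_f=\Omega(n)$.

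Unlike Nagamochi's algorithm, ours are not combinatorial, and we do not have a strongly polynomial deterministic version with subcubically many evaluations. The gap between the exponents $5/2$ and $2$ comes entirely from narrowing. A deterministic way to narrow a bracket with polylogarithmically many tests would close it.

## Appendix

### Proof of Lemma 4

First let $f$ be symmetric and crossing submodular. Redefine its value on $V$ as

$$f(V)=\min_{a\ne b}\bigl(f(\{a\})+f(\{b\})-f(\{a,b\})\bigr).$$

We check (2) and (3) for intersecting $X,Y$. Both hold if the pair crosses. Otherwise $A=V-X$ and $B=V-Y$ are disjoint and nonempty, and $A\cup B\ne V$. By symmetry, (3) holds with equality.

Choose $a\in A$ and $b\in B$. The pairs $(A,B+a)$ and $(B,\{a,b\})$ are each nested or crossing, so

$$f(A)+f(B+a)\ge f(\{a\})+f(A\cup B),$$

$$f(B)+f(\{a,b\})\ge f(\{b\})+f(B+a).$$

Adding these gives $f(A)+f(B)-f(A\cup B)\ge f(V)$. By symmetry, this is (2) for $X,Y$.

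We may thus assume that $f$ is intersecting submodular and posi-modular. Define $g(X)=g(U-X)=f(X)$ for nonempty $X\subseteq V$, and put $g(\emptyset)=g(U)=0$.

Let $X,Y$ cross in $U$. If neither contains $r$, inequality (2) for $g$ is (2) for $f$. If both do, take complements. If only $Y$ does, it is (3) for the intersecting pair $X$ and $U-Y$. The bounds on the cost and on $|g|$ follow from the construction. ∎

### Proof of Lemma 12

Both rules follow the cutting plane approach to submodular minimization begun in [6].

(i) Let $P$ be the convex hull of the incidence vectors of the sets kept so far. The rule halts if $P$ is empty, and otherwise proposes the centroid of $P$. As in [9], we measure progress by volume relative to a lattice.

For a $d$-dimensional polytope $P$ with integer vertices, let $\operatorname{Vol}(P)$ be $d!$ times its $d$-dimensional volume, divided by the determinant of the lattice of integer vectors parallel to its affine hull. A point has $\operatorname{Vol}=1$.

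Forming a pyramid with an integer apex outside the affine hull multiplies $\operatorname{Vol}$ by a positive integer, namely the lattice height of the apex. If $P'\subseteq P$ both have integer vertices, we can add vertices of $P$ to $P'$ in this way until the affine hulls agree. Therefore $1\le\operatorname{Vol}(P')\le\operatorname{Vol}(P)$.

Put $\beta=e/(e-1)$ and

$$\psi(P)=\dim P+\log_\beta\operatorname{Vol}(P).$$

This is nonnegative, and it starts at $m+\log_\beta m!=O(m\log m)$.

After the rule reads $y$, the new hull $P'$ lies in $P\cap\{z\mid y\cdot z<y\cdot x\}$. Suppose that $P'$ is nonempty. If its dimension is smaller, then $\psi$ drops by at least $1$. Otherwise we apply Grünbaum's theorem [7], which says that each side of a hyperplane through the centroid holds at least a $1/e$ fraction of the volume. It gives $\operatorname{Vol}(P')\le\operatorname{Vol}(P)/\beta$, so again $\psi$ drops by at least $1$. Hence the rule halts after $O(m\log m)$ vectors.

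(ii) Given a separation oracle for a convex set in $[0,1]^N$, Vaidya's deterministic method [16] either finds a point of the set or concludes that the set contains no ball of radius $\varepsilon$. It uses $O(m\log(m/\varepsilon))$ oracle calls and a number of operations polynomial in $m$ and $\log(1/\varepsilon)$.

Run this method with $\varepsilon=1/(8mK)$. Answer a query outside the cube by a violated facet. For a query $x$ inside the cube, propose $x$, read $y$, and answer with the halfspace $\{z\mid y\cdot z\le y\cdot x\}$. Halt if $y=0$, if the method stops, or if it exceeds its bounds.

Suppose that a set $X$, with incidence vector $\chi_X$, is kept. Then no vector read is zero. All our answers are valid separations for the convex set

$$\{z\in[0,1]^N\mid \|z-\chi_X\|_\infty\le 1/(2mK)\},$$

because each of its points satisfies $y\cdot z\le y(X)+1/2<y\cdot x$. This set contains a ball of radius $\varepsilon$ and contains none of the queries answered so far. So the method cannot have stopped or exceeded its bounds, and the rule has not halted. ∎
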